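# Sample Complexity of Data-Driven Constrained Control for Lur'e-type Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven designs for Lur'e systems based on linear matrix inequalities use the measured values of the nonlinearity only to constrain the linear part of the plant. We ask what else these samples are worth to an arbitrary causal controller that must satisfy compact state and input constraints with a guaranteed cost. We assume noise-free data, an identified linear part, and one sector-bounded nonlinearity. Its argument has relative degree $r$ from the nonlinearity and finite relative degree $r_u\ge r$ from the input. If only the sector is known, the samples are worth nothing: at almost every initial state, the optimal guaranteed cost is that of a polytopic system with an arbitrarily varying gain. If a Lipschitz constant $L$ is also known, the samples act as a preview of this gain. For integers $1\le p\le r_u/r$, $O(L^p)$ samples suffice on a fixed small ball of initial states if the polytopic system can be stabilized with $pr$ steps of preview. In the worst case, $\Omega(L^p)$ samples are necessary if it cannot be kept bounded with $(p-1)r$ steps. In particular, minimum-phase plants whose sector exceeds an explicit threshold have worst-case sample complexity $\Theta(L^{\lfloor r_u/r\rfloor})$.

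## 1. Introduction

Robust predictive control based on linear matrix inequalities (LMIs) goes back to Kothare et al. (1996). The informativity framework of van Waarde et al. (2020) allows such designs to start from measurements, by requiring one controller to work for every plant that explains them. For Lur'e systems, van Waarde and Camlibel (2021) characterized informativity for absolute quadratic stabilization. Related conditions appear in Luppi et al. (2022), van Waarde et al. (2023) and Vahedi Noori and Seiler (2026). Nguyen et al. (2023) added constraints and a guaranteed cost, for both polytopic and Lur'e systems.

The experiment in Nguyen et al. (2023) records $T$ values of the nonlinearity, and the size of the resulting LMI does not depend on $T$. However, once the data matrix has full row rank, a longer experiment no longer changes the set of plants that the design considers. Each further sample is nevertheless an exact point on the graph of the nonlinearity. This raises a question: *when the sector is too wide for a robust design, can more samples make constrained control possible, and how many are needed?*

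The closest work concerns unknown Lipschitz dynamics. Xie and Guo (2000) proved that, without prior data, feedback can keep every first-order plant with Lipschitz constant $L$ bounded exactly when $L<3/2+\sqrt2$. Yao (2026) studies the memory needed below that threshold. Manzano et al. (2020) propagate Lipschitz interpolation errors along the prediction horizon. Ho et al. (2021) bound the mistakes of controllers based on consistent models by packing arguments. Our upper bound uses these interpolation and packing ideas, and our adversaries, like that of Xie and Guo, construct the nonlinearity along the trajectory. Minimal experiments have been studied for linear plants (Peregudin and Dinh, 2026), but we know of no matching bounds for Lur'e systems.

In this paper we answer the question for noise-free data, compact constraints and an identified linear part. We assume that the nonlinearity acts on its own argument at least as fast as the input does. Without a slope bound, no finite number of samples helps, except on finitely many hyperplanes of initial states. With a Lipschitz constant $L$, we compare the plant with a polytopic system whose varying gain is announced in advance. If $pr\le r_u$ steps of preview stabilize that system and $(p-1)r$ steps cannot keep it bounded, the worst-case number of samples is of exact order $L^p$. The main contribution is the lower bound. It holds for every placement of the samples and every causal controller, including those that learn online.

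Section 2 states the problem, and Section 3 treats the case in which only the sector is known. Sections 4 and 5 prove the upper and lower bounds for Lipschitz nonlinearities. Section 6 gives examples, and Section 7 concludes.

## 2. Data informativity for constrained control

Consider the Lur'e system
$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad z_k=Hx_k,\qquad w_k=\gamma(z_k),\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and scalar $z_k,w_k$. The nonlinearity satisfies $\gamma(z)(\beta z-\gamma(z))\ge0$ for a fixed $\beta>0$. For $1\le L\le\infty$, let $\Gamma_L$ be the set of such functions that are $L$-Lipschitz. The class $\Gamma_\infty$ carries no regularity requirement and is the one used by Nguyen et al. (2023).

The data $\mathcal D=(X_-,U_-,W_-,X_+)$ consist of $T$ exact transitions of (1), from one or several experiments. Let $Z$ consist of $0$ and the entries of $HX_-$. Let $\Sigma_{\mathcal D}$ be the set of functions in $\Gamma_L$ that agree with the true nonlinearity on $Z$. The following three assumptions hold throughout.

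**Assumption 1.** $A,B,E,H,\beta$ and $L$ are available to the controller.

The data determine $A,B,E$ when $[X_-^\top\ U_-^\top\ W_-^\top]^\top$ has full row rank. The strict LMI in Section 5 of Nguyen et al. (2023) forces this rank, since a multiple of the corresponding Gram matrix is one of its principal submatrices. Our lower bounds remain valid without Assumption 1.

**Assumption 2.** The constraint sets $\mathcal X$ and $\mathcal U$ are compact and contain the origin in their interiors.

Define $\mu_j=HA^{j-1}E$ and the relative degrees
$$r=\min\{j\ge1:\mu_j\ne0\},\qquad r_u=\min\{j\ge1:HA^{j-1}B\neq0\}.$$

**Assumption 3.** $r\le r_u<\infty$.

We write $\mu=\mu_r$ and $d=\lfloor r_u/r\rfloor$. For $0\le j\le r_u$,
$$z_{k+j}=HA^jx_k+HA^{j-1}Bu_k+\sum_{i=0}^{j-r}\mu_{j-i}w_{k+i},\tag{2}$$
where the input term is present only for $j=r_u$.

A *controller* is a sequence of Borel maps $u_k=\pi_k(x_0,\dots,x_k)$, which may depend on the data. Since $E\ne0$, it can recover $w_0,\dots,w_{k-1}$. Given $Q,R\succ0$, put $\ell(x,u)=x^\top Qx+u^\top Ru$ on $\mathcal X\times\mathcal U$ and $\ell=\infty$ elsewhere. Let $J=\sum_{k\ge0}\ell(x_k,u_k)$.

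**Definition 1.** The data are *informative* on a set $\mathcal X_0$ if there are a controller and $\alpha<\infty$ such that $J\le\alpha$ for all $x_0\in\mathcal X_0$ and $\gamma\in\Sigma_{\mathcal D}$.

This guarantees constraint satisfaction and convergence to the origin. Lyapunov stability is not required.

**Problem 1.** Fix $\rho_0>0$. Let $T^*(L)$ be the least $T$ such that every $\gamma\in\Gamma_L$ generates some data set with at most $T$ samples that is informative on $\{|x_0|\le\rho_0\}$. Determine the growth of $T^*(L)$.

We repeatedly use the following fact. Suppose values are prescribed on a finite set containing $0$, lie in the sector, and have difference quotients of modulus at most $L$. Then their piecewise linear interpolant, extended by constants, belongs to $\Gamma_L$.

## 3. Data-driven control with a sector bound only

Every trajectory of (1) is a trajectory of the two-vertex polytopic system
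$$x_{k+1}=(A+\delta_kEH)x_k+Bu_k,\qquad\delta_k\in[0,\beta].\tag{3}$$
Its minimax cost is $V_\infty=\sup_NV_N$, where $V_0=0$ and
$$V_{N+1}(x)=\min_{u\in\mathcal U}\Big[\ell(x,u)+\sup_{\delta\in[0,\beta]}V_N\big((A+\delta EH)x+Bu\big)\Big].\tag{4}$$
By induction, the functions $V_N$ are lower semicontinuous and nondecreasing in $N$.

**Theorem 1.** *Let $L=\infty$. Suppose that $Hx_0,\dots,HA^{r-1}x_0$ are distinct and lie outside $Z$. Then*
$$\inf_\pi\sup_{\gamma\in\Sigma_{\mathcal D}}J=V_\infty(x_0).$$

**Proof.** Let $V_\infty(x)<\infty$. The sets of inputs for which the bracket in (4) is at most $V_\infty(x)$ are nonempty, compact and nested in $N$. Hence the right-hand side of (4), with $V_\infty$ in place of $V_N$, is at most $V_\infty(x)$. A lower semicontinuous function on $\mathbb R^n\times\mathcal U$ has a Borel minimizer over $\mathcal U$ (Bertsekas and Shreve, 1978, Prop. 7.33). Using it as a feedback and summing gives $J\le V_\infty(x_0)$.

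Conversely, fix a controller, a horizon $N$ and $a<V_N(x_0)$. We choose $\delta_k$ in (3), after $u_k$, so as to preserve
$$\sum_{j<k}\ell(x_j,u_j)+V_{N-k}(x_k)>a.$$
By (4) and lower semicontinuity, the values of $\delta_k$ that preserve this inequality form a nonempty relatively open subset of $[0,\beta]$.

By (2), $z_0,\dots,z_{k+r-1}$ are already determined, and $z_{k+r}$ is affine in $\delta_k$ with slope $\mu z_k$. Inductively $z_k\notin Z$, so this slope is nonzero. Excluding finitely many values of $\delta_k$ therefore gives $z_{k+r}\notin Z\cup\{z_0,\dots,z_{k+r-1}\}$.

Thus $z_0,\dots,z_{N-1}$ are distinct and lie outside $Z$. Interpolating the data and the pairs $(z_k,\delta_kz_k)$ gives $\gamma\in\Sigma_{\mathcal D}$ with $J>a$. ∎

**Remark 1.** The rows $H,\dots,HA^{r-1}$ are linearly independent, so the theorem excludes only finitely many affine hyperplanes. Under our assumptions, a design for $\Gamma_\infty$ loses nothing elsewhere by discarding the sampled graph.

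## 4. Sufficient data for Lipschitz nonlinearities

Suppose that the samples have spacing $h$. A prediction error grows by a factor of order $L$ each time it passes through the nonlinearity, and each return to the nonlinearity takes at least $r$ steps. A spacing of order $L^{-p}$ should therefore reveal the next $pr$ values of $w$.

To formalize this, let $0\le P\le r_u$ and $\xi_k=(x_k,w_k,\dots,w_{k+P-1})\in\mathbb R^{n+P}$. For $P\ge1$, the *system with preview $P$* is
$$\xi_{k+1}=f_P(\xi_k,u_k,\delta)=\big(Ax_k+Bu_k+Ew_k,\ w_{k+1},\dots,w_{k+P-1},\ \delta z_{k+P}\big).\tag{5}$$
Here $z_{k+P}$ is given by (2), and $\delta\in[0,\beta]$ is chosen after $u_k$. For $P=0$ we take (3). The map $f_P$ is linear in $(\xi,u)$ and affine in $\delta$, so it is again a two-vertex polytopic system. Every trajectory of (1) satisfies it for suitable values of $\delta$.

The least peak that can be guaranteed over $N$ steps is given by $\Phi_0=0$ and
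$$\Phi_{N+1}(\xi)=\min_{u\in\mathbb R^m}\max\Big\{|\xi|,\ |u|,\ \max_{\delta\in[0,\beta]}\Phi_N(f_P(\xi,u,\delta))\Big\}.\tag{6}$$
For $N\ge1$, the functions $\Phi_N$ are norms and are nondecreasing in $N$.

**Definition 2.** Preview $P$ is *sufficient* if there are a norm $\|\cdot\|$, constants $\lambda<1$ and $C$, and a Borel feedback $\kappa$ such that
$$|\kappa(\xi)|\le C\|\xi\|,\qquad\|f_P(\xi,\kappa(\xi),\delta)\|\le\lambda\|\xi\|\qquad\text{for all }\xi\text{ and }\delta\in[0,\beta].$$
It is *insufficient* if $\sup_N\Phi_N(\xi)=\infty$ for some $\xi$.

Sufficiency is the usual contractive-set form of robust stabilizability (Blanchini and Miani, 2008). It holds if a linear feedback gives $|\xi_k|\le C\lambda^k|\xi_0|$ for all gain sequences, since one can then take $\|\xi_0\|=\sup\lambda^{-k}|\xi_k|$ over all $k$ and all sequences. Neither notion involves $L$ or the data. The only remaining case is the marginal one, in which the state can be kept bounded but cannot be contracted.

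**Theorem 2.** *Let $0\le p\le d$ and let preview $pr$ be sufficient. There are $\rho_0,\rho,c>0$, independent of $L<\infty$, with the following property. If every point of $[-\rho,\rho]$ lies within $h=cL^{-p}$ of $Z$, then the data are informative on $\{|x_0|\le\rho_0\}$. Hence $T^*(L)=O(L^p)$. For $p=0$, no samples are needed.*

**Proof.** Put $P=pr$. Choose $b>0$ such that $\|\xi\|\le2b$ implies $x\in\mathcal X$ and $\kappa(\xi)\in\mathcal U$. For $p=0$, the feedback $\kappa$ works on $\{\|x\|\le b\}$. Let $p\ge1$.

*The controller.* At time $k$, let $\hat\gamma_k$ interpolate the known values of $\gamma$ on $Z_k=Z\cup\{z_0,\dots,z_{k-1}\}$. Compute
$$\hat w_j=\hat\gamma_k\Big(HA^jx_k+\sum_{i=0}^{j-r}\mu_{j-i}\hat w_i\Big),\qquad 0\le j<P,$$
and apply $u_k=\kappa(\hat\xi_k)$, where $\hat\xi_k=(x_k,\hat w_0,\dots,\hat w_{P-1})$.

*The prediction error.* Define
$$\Delta_k=\max_{0\le j<P}\operatorname{dist}(z_{k+j},Z_k),\qquad e_j=\max_{0\le i\le j}|w_{k+i}-\hat w_i|,$$
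with $e_j=0$ for $j<0$, and let $a=\sum_{j\le r_u}|\mu_j|$. Both $\gamma$ and $\hat\gamma_k$ are $L$-Lipschitz, and they agree on $Z_k$. Thus (2) gives
$$e_j\le2L\Delta_k+aLe_{j-r},\qquad\text{so}\qquad e_{P-1}\le2L\Delta_k\sum_{i<p}(aL)^i.$$
By Definition 2 and linearity of $f_P$, there is $C_1$, independent of $L$, such that
$$\|\hat\xi_k-\xi_k\|\le C_1L^p\Delta_k,\qquad\|\xi_{k+1}\|\le\lambda\|\xi_k\|+C_1L^p\Delta_k.\tag{7}$$

*The constraints.* The values $z_k,\dots,z_{k+P-1}$ are linear in $\xi_k$. Choose $\rho$ so that they lie in $[-\rho,\rho]$ when $\|\xi_k\|\le b$, and put $c=(1-\lambda)b/C_1$. If $\|\xi_k\|\le b$, then $\Delta_k\le h$, and (7) yields $\|\hat\xi_k\|\le2b$ and $\|\xi_{k+1}\|\le b$. The sector bound gives $\|\xi_0\|\le C_2|x_0|$ with $C_2$ independent of $L$. Hence the constraints hold for $\rho_0=b/C_2$.

*The cost.* Let $D_k=\operatorname{dist}(z_k,Z\cup\{z_j:j\le k-P\})\le h$. Within one residue class modulo $P$, the points $z_k$ with $D_k>t$, together with $0$, are pairwise more than $t$ apart. There are at most $2\rho/t$ such indices, so
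$$\sum_kD_k^2=\int_0^h2t\,\#\{k:D_k>t\}\,dt\le4P\rho h.$$
Since $\Delta_k\le\max_{j<P}D_{k+j}$, we have $\sum_k\Delta_k^2\le4P^2\rho h$. Now (7) bounds $\sum_k(\|\xi_k\|^2+\|\hat\xi_k\|^2)$, and hence $J$, uniformly in $x_0$ and $\gamma$. ∎

**Remark 2.** Any solution of the vertex LMIs of Kothare et al. (1996) for system (5) supplies a suitable norm and feedback. The size of these LMIs is independent of $T$, because the samples enter only through the predictor.

## 5. Necessary data for Lipschitz nonlinearities

For $L\ge4\beta$, let $g$ be the odd continuous function with $g(1)=0$ whose graph on $z>0$ runs back and forth between the lines $w=0$ and $w=\beta z$ with slopes $\pm L/2$. It is $L/2$-Lipschitz and lies in the sector. On each linear piece, $g(z)/z$ takes every value in $[0,\beta]$. If the endpoint of a piece nearer to the origin has modulus $a$, the length of the piece is between $2\beta a/L$ and $4\beta a/L$.

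The following lemma describes how $g$ spreads a small perturbation.

**Lemma 1.** *Fix $0\le i\le d$, $\eta>0$ and numbers $a_0=1,a_1,\dots,a_{ir}$. For arbitrary $b_j$, define*
$$y_j(\tau)=b_j+a_j\tau+\sum_{l=0}^{j-r}\mu_{j-l}\,g(y_l(\tau)),\qquad0\le j\le ir.\tag{8}$$
*There are constants $C,C_\eta$ such that the following hold for all large $L$, uniformly in the $b_j$.*

*(a) $|y_j(\tau)-y_j(\tau')|\le CL^{\lfloor j/r\rfloor}|\tau-\tau'|$.*

*(b) Let $I$ and $Y$ be intervals with $|I|\le L^{-i}$. The set of $\tau\in I$ such that $y_{ir}(\tau)\in Y$ and $|y_{lr}(\tau)|\ge\eta$ for all $0\le l<i$ has measure at most $C_\eta L^{-i}|Y|$.*

**Proof.** Part (a) follows from (8) by induction.

For (b), each $y_{lr}$ with $l<i$ varies by at most $C/L$ on $I$. Pieces of $g$ that meet $\{|y|\ge\eta\}$ have length at least $\beta\eta/L$. Classify the parameters in question by the pieces containing $y_0,y_r,\dots,y_{(i-1)r}$. The number of classes is then bounded independently of $L$.

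For $\tau,\tau'$ in one class and $l<i$, (8) and (a) give
$$y_{(l+1)r}(\tau)-y_{(l+1)r}(\tau')=\pm\frac{\mu L}{2}\big(y_{lr}(\tau)-y_{lr}(\tau')\big)+O(L^l|\tau-\tau'|).$$
Hence $|y_{ir}(\tau)-y_{ir}(\tau')|\ge\frac12(|\mu|L/2)^i|\tau-\tau'|$ for large $L$. Each class therefore has diameter $O(L^{-i}|Y|)$. ∎

**Theorem 3.** *Let $1\le p\le d$ and let preview $(p-1)r$ be insufficient. For every $\rho_0>0$ there are $c,L_0>0$ such that the following holds for $L_0\le L<\infty$. If the data are generated with $g$ and $T\le cL^p$, then every controller violates the constraints for some $|x_0|\le\rho_0$ and some $\gamma\in\Sigma_{\mathcal D}$. Hence $T^*(L)>cL^p$.*

We will shift the argument of $g$ by random amounts of order $L^{-p}$. With probability bounded away from zero, the resulting gains imitate a winning opponent in the system with preview. If the samples are few, the trajectory can also avoid them, and then a single consistent nonlinearity realizes all the shifts.

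**Proof.** Put $P=(p-1)r$, so that $P+r\le r_u$. Suppose that some controller satisfies the constraints for all $|x_0|\le\rho_0$ and $\gamma\in\Sigma_{\mathcal D}$. Replacing its values outside $\mathcal U$ by $0$ changes none of these runs, so we assume $u_k\in\mathcal U$ for every history. Choose $M$ such that $|\xi_k|,|u_k|\le M$ along every trajectory of (1) that satisfies the constraints.

All constants below are independent of $L$, the data and the controller. We choose $L_0$ last.

*Step 1: the initial state.* Given $x$ and $\delta_0,\dots,\delta_{P-1}$, formula (2) with $w_j=\delta_jz_j$ defines $\xi=(x,w_0,\dots,w_{P-1})$ and $z_0,\dots,z_{P+r-1}$. Consider the vectors $\xi$ obtained with $|x|<\rho_0$, all $\delta_j\in(0,\beta)$, and all these $z_j$ nonzero. They form an open set. It is nonempty, because we can choose $x$ with $z_0,\dots,z_{r-1}\neq0$ and then each $\delta_j$ with $z_{j+r}\ne0$.

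The set $\{\sup_N\Phi_N<\infty\}$ is a proper subspace. Hence some such choice $\bar x,\bar\delta_j$ gives $\Phi_N(\bar\xi)>M+1$ for some $N$. Put $N'=N+P$ and $\eta_0=\frac13\min_{j<P+r}|\bar z_j|$.

We study the auxiliary plant obtained from (1) by setting
$$y_k=z_k+s_k,\qquad w_k=g(y_k),\tag{9}$$
under the given controller. By the sector bound, there is $M'$ that bounds $|z_k|$ and $|y_k|$ for $k<N'+r$ whenever $|x_0|\le\rho_0$ and $|s_k|\le1$.

For $0\le j<r$, let $v_j=A^{r-1-j}E/\mu$. Then $HA^iv_j=0$ for $i<j$, and $HA^jv_j=1$. Choose $\varepsilon\in(0,\beta/3)$ so small that both of the following hold.

- If $|x-\bar x|\le\varepsilon(1+\sum_j|v_j|)$ and $|\delta_j-\bar\delta_j|\le\varepsilon$ for $j<P$, then $|x|<\rho_0$, $\delta_j\in[0,\beta]$, $\Phi_N(\xi)>M+1$, and $|z_j|\ge2\eta_0$ for $j<P+r$.
- If $|z_{k+P}|\le M'$, then changing $\delta$ by at most $3\varepsilon$ changes $\Phi_j(f_P(\xi_k,u_k,\delta))$ by at most $1/(2N)$ for every $j<N$.

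Set $\eta_j=\eta_0$ for $j<P+r$ and $\eta_{j+r}=|\mu|\varepsilon\eta_j/5$ for $j\ge P$. Let $\eta=\min_{j<N'+r}\eta_j$. Take $C_\eta$ valid for the finitely many instances of Lemma 1 used below, and fix an integer $\Lambda\ge8\beta M'C_\eta$.

*Step 2: the random parameters.* For $-r\le l<N'$, put
$$i_l=\min\{\lfloor l/r\rfloor,\,p-1\},\qquad k_l=l-i_lr.$$
Let the $\tau_l$ be independent, uniform on $[0,\varepsilon]$ for $l<0$ and on $[0,\Lambda L^{-i_l-1}]$ for $l\ge0$. Run (9) with
$$x_0=\bar x+\sum_{l=-r}^{P-1}\tau_lv_{k_l},\qquad s_k=\tau_{k+P}\ \ (k<N),\qquad s_k=0\ \ (k\ge N).$$
Then $0\le s_k\le\sigma:=\Lambda L^{-p}$.

Fix $l\ge0$ and all parameters except $\tau_l$. The values $y_j$ with $j<k_l$ do not depend on $\tau_l$. The values $y_{k_l},\dots,y_{l+r}$ obey a recursion (8) with $\tau=\tau_l$ and $i=i_l+1$, because the controller's reaction to $\tau_l$ arrives too late:

- If $l<P$, then $l+r<r_u$, so no input affects these values.
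- If $l\ge P$, then $l+r\le k_l+r_u$, so only $u_0,\dots,u_{k_l}$ affect them. These inputs do not depend on $\tau_l=s_{k_l}$.

By Lemma 1(a), varying $\tau_l$ changes $y_j$ by $O(L^{-2})$ for $j<l$ and by $O(L^{-1})$ for $j<l+r$. Changing the parameters one at a time, we obtain the following property.

(∗) *Once $\tau_{-r},\dots,\tau_{l-1}$ are fixed, the values $w_j$ for $j<l$, and $y_j,z_j$ for $j<l+r$, are fixed up to $O(1/L)$.*

*Step 3: imitating the opponent.* For $0\le l<N'$ we define a target gain $\delta_l^*$ that depends only on the parameters preceding $\tau_l$. For $l<P$, set $\delta_l^*=\bar\delta_l$.

For $l=k+P$ with $k\ge0$, the preceding parameters determine $x_k$ and $u_k$. A tilde denotes the value obtained when $\tau_l,\tau_{l+1},\dots$ are zero. Let $\delta_l^e\in\{0,\beta\}$ maximize the convex function $\delta\mapsto\Phi_{N-k-1}(f_P(\tilde\xi_k,u_k,\delta))$ on $[0,\beta]$. Of the two points of $[0,\beta]$ at distances $\varepsilon$ and $2\varepsilon$ from $\delta_l^e$, let $\delta_l^*$ be one at which
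$$\zeta(\delta)=\tilde y_{l+r}+\mu(\delta\tilde y_l-\tilde w_l)$$
has the larger modulus. Then $|\zeta(\delta^*_l)|\ge|\mu|\varepsilon|\tilde y_l|/2$.

Let $y_l'$ be the value of $y_l$ when $\tau_{l+1},\tau_{l+2},\dots$ are zero. Let $G_l$ be the event
$$y_l'\ne0,\qquad|g(y_l')/y_l'-\delta_l^*|\le\varepsilon/8.$$
We claim that on $G_0\cap\dots\cap G_{l-1}$, for all values of the remaining parameters,
$$|y_j|\ge\eta_j\quad(j<l+r),\qquad|w_j/z_j-\delta_j^*|\le\varepsilon/4\quad(j<l).\tag{10}$$

For $l=0$, this follows from Step 1. Assume (10) and $G_l$. Since $|y_l|\ge\eta$, property (∗) gives the required estimate for $w_l/z_l$ when $L$ is large. If $l<P$, Step 1 gives $|y_{l+r}|\ge\eta_0$, because $z_{l+r}$ depends only on $x_0$ and the ratios $w_j/z_j$ with $j\le l$. If $l\ge P$, then (2) and (∗) give
$$y_{l+r}=\zeta(\delta_l^*)+\mu(w_l-\delta_l^*\tilde y_l)+O(1/L).$$
Hence $|y_{l+r}|\ge|\mu|\varepsilon|\tilde y_l|/4-O(1/L)\ge\eta_{l+r}$. This proves the claim.

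Now fix preceding parameters in $G_0\cap\dots\cap G_{l-1}$. The range of $\tau_l\mapsto y_l'$ is an interval $Y$ contained in $\{\eta\le|y|\le M'\}$. For $L\ge\Lambda$, (10) and Lemma 1(b) with $i=i_l$ give
$$\Lambda L^{-i_l-1}\le C_\eta L^{-i_l}|Y|,\qquad\text{so}\qquad|Y|\ge8\beta M'/L.$$
Thus $Y$ contains a whole linear piece of $g$, and $g(y_l')/y_l'=\delta_l^*$ for some $\tau_l$. By Lemma 1(a), this ratio is $O(L^{i_l+1})$-Lipschitz in $\tau_l$. Hence $G_l$ holds on at least a fixed fraction of the range of $\tau_l$. It follows that $G=\bigcap_{l<N'}G_l$ has probability at least a constant $c_1>0$.

*Step 4: avoiding the samples.* For $j<N'$, let $S_j$ be the event
$$\operatorname{dist}(z_j,Z\cup\{z_0,\dots,z_{j-1}\})<\sigma.$$
Condition on all parameters except $\tau_l$, where $l=j-r$, and let $Y$ be any interval.

If $j<r$, then $z_j$ equals $\tau_l$ plus a constant. So $z_j\in Y$ has conditional probability at most $|Y|/\varepsilon$, and the earlier values of $z$ are fixed.

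If $j\ge r$, split the range of $\tau_l$ into $\Lambda$ intervals of length $L^{-i_l-1}$. The difference $y_j-z_j=s_j$ is fixed. By (10) and Lemma 1(b) with $i=i_l+1$, the event $G\cap\{z_j\in Y\}$ has conditional probability at most $C_\eta|Y|$. By (∗), each earlier value of $z$ stays in an interval of length $O(1/L)$.

With $C'=\max\{C_\eta,1/\varepsilon\}$ and $T\le cL^p$, both cases give
$$\Pr(G\cap S_j)\le2C'\sigma(T+1)+O(1/L)\le2C'\Lambda c+O(1/L).$$
Take $c=c_1/(4N'C'\Lambda)$. For large $L$, some outcome lies in $G$ and in none of the $S_j$. Fix this outcome.

*Step 5: a consistent nonlinearity.* Set $\gamma=g$ on $Z$ and $\gamma(z_j)=g(z_j+s_j)$ for $j<N'$. These values lie in the sector by (10). Two distinct interpolation points $z,z'$, not both in $Z$, are at least $\sigma$ apart. Therefore
$$|\gamma(z)-\gamma(z')|\le\tfrac L2(|z-z'|+\sigma)\le L|z-z'|.$$
Interpolation gives $\gamma\in\Sigma_{\mathcal D}$. With this $\gamma$, plant (1) reproduces the auxiliary run through time $N'$. By assumption, then, $|\xi_k|,|u_k|\le M$.

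The realized gain $w_{k+P}/z_{k+P}$ is within $3\varepsilon$ of $\delta^e_{k+P}$, and $\xi_k=\tilde\xi_k+O(1/L)$. Applying (6) at $\tilde\xi_k$ gives
$$\Phi_{N-k}(\xi_k)\le\max\{M,\Phi_{N-k-1}(\xi_{k+1})\}+\frac1{2N}+O(1/L),\qquad0\le k<N.$$
Iterating yields $\Phi_N(\xi_0)\le M+\frac12+O(1/L)$. On the other hand, Step 1 and (10) give $\Phi_N(\xi_0)>M+1$. For large $L$ this is a contradiction. ∎

We call the plant *minimum phase* if some $K$ makes $A+BK$ Schur stable with $HA^{r_u-1}(A+BK)=0$. For a single input, this is the usual stability of the zero dynamics from $u$ to $z$.

**Corollary 1.** *For every sufficiently small $\rho_0$, the following hold as $L\to\infty$.*

*(a) If $1\le p\le d$, preview $pr$ is sufficient and preview $(p-1)r$ is insufficient, then $T^*(L)=\Theta(L^p)$.*

*(b) If the plant is minimum phase, then $T^*(L)=O(L^d)$. If in addition $\beta>2/|HA^{r-1}E|$, then*
$$T^*(L)=\Theta\big(L^{\lfloor r_u/r\rfloor}\big).$$

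**Proof.** Part (a) combines Theorems 2 and 3.

For (b), preview $dr$ contains $w_k,\dots,w_{k+r_u-r}$, because $r_u-r<dr$. Choose $v$ with $HA^{r_u-1}Bv=1$ and apply
$$u_k=Kx_k-v\sum_{i=0}^{r_u-r}\mu_{r_u-i}w_{k+i}.$$
By (2), $z_k=w_k=0$ for $k\ge r_u$, and from then on $x_{k+1}=(A+BK)x_k$. The decay is exponential, uniformly over gain sequences, so preview $dr$ is sufficient.

Now let $P=(d-1)r$. Once $u_k$ is chosen in (5), the value $z_{k+P+r}$ is affine in $\delta$ with slope $\mu z_{k+P}$, and later inputs do not affect it. One of $\delta\in\{0,\beta\}$ therefore gives
$$|z_{k+P+r}|\ge\tfrac12|\mu|\beta\,|z_{k+P}|.$$
If $|\mu|\beta>2$, this forces geometric growth from any $\xi_0$ with $z_P\ne0$. Hence preview $P$ is insufficient, and (a) applies. ∎

**Remark 3.** The upper bound uses a uniform grid that does not depend on $\gamma$, while the lower bound allows sample points chosen with full knowledge of $g$. Where the bounds match, adaptive experiment design can improve the worst-case sample count by a constant factor at most.

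## 6. Examples

### 6.1 A plant with three regimes

Consider
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad E=\begin{bmatrix}0.1\\1\end{bmatrix},\quad H=\begin{bmatrix}1&0\end{bmatrix}.$$
This plant is minimum phase, with $r=1$, $r_u=2$ and $z_{k+2}=u_k+w_k+0.1w_{k+1}$. Write $b=\beta/2$ and $w_k=(b+\theta_k)z_k$ with $|\theta_k|\le b$. Then
$$z_{k+2}=u_k'+(1+0.01b)\theta_kz_k+0.1\theta_{k+1}z_{k+1},$$
where $u'_k$ is $u_k$ plus a linear function of $x_k$.

For $b\le0.9$, the feedback $u_k'=0$ gives uniform exponential decay, since $(1+0.01b)b+0.1b<1$. So preview $0$ is sufficient.

For $b\ge1$, take $\theta_k=0$ at odd times and a suitable $\theta_k=\pm b$ at even times. This forces $|z_{k+2}|\ge1.01|z_k|$ for even $k$, so preview $0$ is insufficient.

With preview $1$, the input $u_k=-w_k-0.1bz_{k+1}$ gives $z_{k+2}=0.1\theta_{k+1}z_{k+1}$. So preview $1$ is sufficient for $b<10$. Theorem 2 and Corollary 1 yield the following.

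| Sector | $T^*(L)$ |
|---|---|
| $\beta\le1.8$ | $0$ |
| $2\le\beta<20$ | $\Theta(L)$ |
| $\beta>20$ | $\Theta(L^2)$ |

### 6.2 The flexible robotic arm

For the arm in Nguyen et al. (2023), $HE=0$ and $HAE=-0.001332$. Moreover, $HB=HAB=HA^2B=0$ and $HA^3B\ne0$. Thus $r=2$ and $r_u=4=n$, so the plant has no zeros and is minimum phase.

Under any constraints satisfying Assumption 2, $O(L^2)$ samples suffice on a small ball for every fixed sector. This order is necessary for $\beta\ge1502$. In contrast, $O(L)$ samples already approximate the nonlinearity to any fixed accuracy on a bounded interval.

## 7. Conclusions and Outlook

We have quantified the value of samples of the nonlinearity for constrained control of Lur'e systems with exact data, an identified linear part and $r\le r_u$. With a sector bound alone, they leave the guaranteed cost unchanged at almost every initial state. With a Lipschitz bound, each factor $L$ in the number of samples provides $r$ further steps of preview, up to $dr$ steps. Under the hypotheses of Corollary 1, no experiment and no causal controller achieves a better worst-case order.

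Several cases remain open. The bounds are not shown to match in the marginal case of Definition 2, and we give no upper bound for non-minimum-phase plants for which preview $dr$ is not sufficient. The lower bound uses an oscillating nonlinearity, so it does not cover monotone classes. Noisy data and plants with $r_u<r$ are further directions.
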